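# COUNTING THE BINDING OBJECTIVES OF THE BALL CENTER ALGORITHM FOR RANDOM OBJECTIVES AND SCATTERED TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball center algorithm of Dehmiry and Yaghoobi converges to an efficient outcome proportional to a given target vector whenever such an outcome exists. We ask how often it exists when, as those authors suggest, the objectives are measured from just below their minima and the target is uniformly distributed on the simplex. If the $p$ objectives have independent, uniformly random signs, the probability is at most $2^{1-p}$ for every feasible polytope. More generally, the number of objectives binding in the limit is stochastically dominated by $1+\mathrm{Bin}(p-1,1/2)$, and this is sharp. For standard Gaussian objectives and equal weights, its expectation is $O(\ln^2p)$ in every dimension $n$, and this order is attained. With independent coefficients uniform on $(-1,1)$ instead, the expectation is $O(\ln^3p\,\ln 2n)$, and the dependence on $n$ cannot be dropped.

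**Keywords:** Multiobjective linear programming, ball center, target vector, binding objective, lower bound.

**MSC(2010):** Primary: 90C29; Secondary: 90C05, 60D05.

## 1. Introduction

In multiobjective linear programming (MOLP), a decision maker often expresses preferences by a target vector. One then seeks an efficient solution whose objective values, measured from some origin, are proportional to the target. This idea underlies Kalai's proportional bargaining solution [12] and the scalarization of Pascoletti and Serafini [17]. Das and Dennis [4] used evenly spread lines to represent the efficient frontier. Tu et al. [20] parametrized weak efficient frontiers by rays from a lower reference point.

Dehmiry and Yaghoobi [5] combined target vectors with the ball centers of Murty and Oskoorouchi [16]. They make all objectives positive, if necessary by moving the origin just below their minima. They prove that their algorithm converges to an efficient outcome if the target ray contains one [5, Theorem 5.8]. On this basis they propose running it with targets scattered uniformly on the simplex [5, Remark 5.10]. They do not estimate how many of these targets the theorem covers.

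It is known that uniformly spread rays can fit a frontier badly; Ishibuchi et al. [11] studied this for particular frontier shapes. The only general restriction we know on the number of objectives that determine a solution is of Helly type: $n+1$ objectives suffice for $n$ variables (see Ehrgott and Nickel [6]). This says nothing when $n\ge p-1$. The closest probabilistic results concern support vector machines, where all constraints become active in sufficiently high dimension [1, 10]. In our terms, those papers treat norm balls, equal targets and an origin at the center.

Here we obtain bounds that hold for every feasible polytope. Call an objective *binding* if its target constraint is tight on the whole limit set of the algorithm. The hypothesis of [5, Theorem 5.8] holds exactly when all $p$ objectives are binding. With the shifted origin and the uniform targets of [5], we prove the following.

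- Suppose that the law of the objective matrix is invariant under sign changes of its rows. Then the number of binding objectives is stochastically dominated by $1+\mathrm{Bin}(p-1,1/2)$, and no smaller distribution works. In particular, at least $2^{p-2}$ targets are needed for an even chance that the theorem applies once.
- For independent standard Gaussian coefficients and equal weights, only $O(\ln^2p)$ objectives are binding on average, whatever the dimension. Cubes of large dimension attain this order.
- For independent coefficients uniform on $(-1,1)$, as in the simulation study of [5], and equal weights, the average is $O(\ln^3p\,\ln2n)$. It can reach $\frac12\sqrt p$ when $n$ is unrestricted.

The bounds depend only on the limit set. Hence no better choice of centers or trial points can improve them.

Several ideas in the proofs are borrowed. Averaging over signs goes back to Wendel [21], and Goyal and Rademacher [8] used it to count Pareto optima. The counting in Lemma 3.3 follows the outmap bijection for unique sink orientations of Szabó and Welzl [18]. Section 4 and Theorem 5.3 use the sampling lemma of Gärtner and Welzl [7], covering arguments with a margin as in Bartlett [3], and the link between small ball probabilities and covering numbers found by Kuelbs and Li [13].

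Section 2 recalls the algorithm and identifies its limit set. Section 3 introduces binding objectives, and Section 4 develops the probabilistic estimates. Section 5 proves the main results. Section 6 gives the examples showing sharpness, and Section 7 concludes.

## 2. A survey of the ball center algorithm

Let $\mathcal X\subset\mathbb R^n$ be a polytope with nonempty interior, and let $C$ be a $p\times n$ matrix with rows $C_1,\dots,C_p$, where $p\ge2$. The MOLP problem is
$$\max\{Cx\mid x\in\mathcal X\}.\tag{2.1}$$
A point $\hat x\in\mathcal X$ is *efficient* if $x\in\mathcal X$ and $Cx\geqq C\hat x$ imply $Cx=C\hat x$. It is *weak efficient* if no $x\in\mathcal X$ is strictly better in every objective. We write $[p]=\{1,\dots,p\}$ and $s_+=\max\{s,0\}$. Norms and diameters are Euclidean unless indicated otherwise.

Fix $\varepsilon>0$. As in [5, Section 4], each objective is measured from $\varepsilon$ below its minimum. Thus the shifted value of a row vector $c$ at $x\in\mathcal X$ is
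$$h(c,x)=\varepsilon+cx-\min_{x'\in\mathcal X}cx'=\varepsilon+\max_{x'\in\mathcal X}c(x-x').$$
The function $h$ is affine in $x$, convex in $c$, and at least $\varepsilon$.

Let $t>0$ be a target vector, expressed in the units of the given objectives. Positive weights $w_j$ are absorbed by replacing $t_j$ with $w_jt_j$. Put
$$\mathcal X(\theta)=\{x\in\mathcal X\mid h(C_j,x)\ge\theta t_j,\ j\in[p]\}.$$
The algorithm starts from $\theta_1=0$. At iteration $k$ it finds a largest ball in $\mathcal X^k=\mathcal X(\theta_k)$, with center $x^k$ and radius $\delta_k$. It then takes $\theta_{k+1}$ to be the largest value of $\min_jh(C_j,x)/t_j$ over the points $x^k$ and $x^k\pm\delta_ke_i$. We use exact centers and stop only if $\delta_k=0$.

**Theorem 2.1.** ([5, Lemma 5.3, Theorems 5.5 and 5.8]) *The sets $\mathcal X^k$ are nonempty, the levels $\theta_k$ increase, and $\inf_k\delta_k=0$. If $\hat x$ is efficient and $(h(C_j,\hat x))_{j\in[p]}$ is proportional to $t$, then $\bigcap_k\mathcal X^k=\{x\in\mathcal X\mid Cx=C\hat x\}$.*

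For a general target, consider the linear program
$$\theta^*=\max\{\theta\mid x\in\mathcal X,\ h(C_j,x)\ge\theta t_j,\ j\in[p]\},\tag{2.2}$$
and let $\mathcal X^*=\mathcal X(\theta^*)$.

**Lemma 2.2.** *We have $\bigcap_k\mathcal X^k=\mathcal X^*$.*

*Proof.* The intersection is $\mathcal X(\theta)$, where $\theta=\sup_k\theta_k\le\theta^*$. If $\theta<\theta^*$, it contains all points of $\mathcal X$ close enough to $\mathcal X^*$, and hence contains a ball. This contradicts $\inf_k\delta_k=0$. □

The set $\mathcal X^*$ depends only on the direction of $t$. Therefore a uniform target on the simplex may be replaced by a vector of independent exponential variables of mean one.

## 3. Binding objectives of a target vector

**Definition 3.1.** Objective $j$ is *binding* if $h(C_j,x)=\theta^*t_j$ for every $x\in\mathcal X^*$. The set of binding objectives is denoted by $S$.

**Lemma 3.2.**

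(a) *The set $S$ is nonempty, and deleting any of the constraints $j\notin S$ from (2.2) leaves $\theta^*$ unchanged. Every point of $\mathcal X^*$ is weak efficient for the objectives in $S$ alone.*

(b) *We have $S=[p]$ if and only if $(h(C_j,\hat x))_{j\in[p]}$ is proportional to $t$ for some efficient $\hat x$.*

*Proof.* (a) By averaging, some point of $\mathcal X^*$ satisfies all constraints $j\notin S$ strictly. If $S$ were empty, $\theta^*$ could be increased. Constraints that are strict at an optimal solution of a linear program can be deleted without changing its value. Finally, a point strictly better than some $x\in\mathcal X^*$ in all objectives of $S$ would give the reduced program a value above $\theta^*$.

(b) Let $S=[p]$ and $\hat x\in\mathcal X^*$. Any feasible $x$ with $Cx\geqq C\hat x$ lies in $\mathcal X^*$, so $Cx=C\hat x$. Thus $\hat x$ is efficient, and its shifted values are $\theta^*t$.

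Conversely, let $\hat x$ be efficient with shifted values $\theta t$. Then $\theta\le\theta^*$, so every $x\in\mathcal X^*$ satisfies $Cx\geqq C\hat x$ and hence $Cx=C\hat x$. This forces $h(C_j,x)=\theta t_j=\theta^*t_j$ for all $j$. □

**3.1. Changing the signs of the objectives.** For a nonempty compact convex set $K$, let $z(K)$ be its lexicographically greatest point. We use two properties of nonempty compact convex sets $K'\subseteq K$.

1. If $z(K)\in K'$, then $z(K')=z(K)$.
2. If $K'$ is cut from $K$ by finitely many linear inequalities, all strict at $z(K')$, then $z(K')=z(K)$.

The first is clear. If the second failed, a short step from $z(K')$ towards $z(K)$ would give a greater point of $K'$.

**Lemma 3.3.** *Let $K$ be compact and convex, and let $I$ be finite. Let $a_j^+,a_j^-$ $(j\in I)$ be affine functions that are all nonnegative at some common point of $K$ and satisfy $a_j^++a_j^->0$ on $K$. For $\sigma\in\{+,-\}^I$, put*
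$$z^\sigma=z\big(\{z\in K\mid a_j^{\sigma_j}(z)\ge0,\ j\in I\}\big).$$
*Then there is a bijection $\pi$ from $\{+,-\}^I$ onto the family of subsets of $I$ such that $a_j^{\sigma_j}(z^\sigma)=0$ implies $j\in\pi(\sigma)$.*

*Proof.* Put $s_j(z)=+$ if $a_j^+(z)\le a_j^-(z)$, and $s_j(z)=-$ otherwise. The larger of two numbers with positive sum is positive, so
$$a_j^{-s_j(z)}(z)>0\quad\text{for all }z\in K.\tag{3.1}$$
Define $\pi(\sigma)=\{j\mid s_j(z^\sigma)=\sigma_j\}$. The stated implication follows from (3.1).

Fix $D\subseteq I$ and fix the signs outside $D$. Let $z^*$ be the greatest point of $K$ that satisfies the chosen inequality for each $j\notin D$ and both inequalities for each $j\in D$.

If $D\subseteq\pi(\sigma)$, then $a_j^{-\sigma_j}(z^\sigma)\ge a_j^{\sigma_j}(z^\sigma)\ge0$ for $j\in D$. Property 1 gives $z^\sigma=z^*$, so $\sigma_j=s_j(z^*)$ on $D$. Conversely, suppose that $\sigma_j=s_j(z^*)$ on $D$. Then (3.1) and Property 2 give $z^\sigma=z^*$, so $D\subseteq\pi(\sigma)$.

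Thus exactly $2^{|I|-|D|}$ sign vectors satisfy $\pi(\sigma)\supseteq D$. This is also the number of supersets of $D$. Downward induction on $|D|$ shows that $\pi$ takes each value exactly once. □

## 4. Using violation probabilities to count binding objectives

In this section, $t_1,\dots,t_p$ are independent exponential variables of mean one. The rows of $C$ are independent of each other and of $t$. Their common law $\nu$ is either standard Gaussian or uniform on $(-1,1)^n$. We assume $p\ge20$ and write $L=\ln p$. All constants in $O(\cdot)$ are absolute.

Let $g$ denote a standard Gaussian row vector. For a nonempty compact set $T$, put
$$W(T)=\mathbb E\max_{x\in T}gx,\qquad W_\nu(T)=\mathbb E_{c\sim\nu}\max_{x\in T}cx.$$
Set $\Lambda=1$ in the Gaussian case and $\Lambda=8\ln2n$ in the uniform case. We need the following known facts, which hold in every dimension.

**Theorem 4.1.**

(a) ([19]) *A probability measure $\mu\ll\nu$ can be coupled with $\nu$ so that the mean squared distance is at most $2H$, where $H=\mathbb E_\mu\ln(d\mu/d\nu)\ge0$.*

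(b) (Sudakov; see [15]) *A compact set $T$ can be covered by $\exp(O(W(T)^2/s^2))$ compact subsets of diameter at most $s$.*

(c) ([9]) *If $\mu$ has mean $m$ and a log-concave density with respect to the standard Gaussian measure, then $\mathbb E_\mu F(c-m)\le\mathbb EF(g)$ for every convex $F$.*

(d) ([14]) *Under a measure as in (c), or the uniform measure on the cube, an $\ell$-Lipschitz function exceeds its mean by $s$ or more with probability at most $e^{-s^2/(2\ell^2)}$.*

(e) ([15, Section 4.2]) *We have $W(T)\le\sqrt\Lambda\,W_\nu(T)$. For $c$ uniform on the cube and $F$ convex, $\mathbb EF(c)\le\mathbb EF(\sqrt{\pi/2}\,g)$.*

(f) ([2] for the cube) *For a unit vector $u$ and $c\sim\nu$, the density of $cu$ is at most $1$.*

The uniform cases of (a) and (d) follow from the Gaussian ones through the 1-Lipschitz bijection $g\mapsto(2\Phi(g_i)-1)_i$, where $\Phi$ is the normal distribution function. Part (e) follows by comparing both laws with random signs, using Jensen's inequality, the contraction principle and $\mathbb E\max_i|g_i|\le\sqrt{2\ln2n}$.

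For $\theta>0$ and $x\in\mathcal X$, define the *violation probability*
$$V(\theta,x)=\mathbb P\{h(C_1,x)\le\theta t_1\}=\mathbb E_\nu\,e^{-h(c,x)/\theta}.$$
Let $\mu_{\theta,x}$ be the probability measure with density $e^{-h(c,x)/\theta}/V(\theta,x)$ with respect to $\nu$. Since $h(c,x')-h(c,x)=c(x'-x)$, we have
$$V(\theta,x')/V(\theta,x)=\mathbb E_{\mu_{\theta,x}}e^{-c(x'-x)/\theta}.\tag{4.1}$$
The function $V$ is continuous. By Jensen's inequality, the symmetry of $\nu$ and $h\ge\varepsilon$,
$$e^{-(\varepsilon+W_\nu(\mathcal X))/\theta}\le V(\theta,x)\le e^{-\varepsilon/\theta}.\tag{4.2}$$
Hence we can fix $\bar\theta>0$ and $\bar x\in\mathcal X$ such that
$$V(\bar\theta,\bar x)=\min_{x\in\mathcal X}V(\bar\theta,x)=p^{-2}.$$
The next lemma shows that $\bar\theta$ controls the size of $\mathcal X$ at every scale.

**Lemma 4.2.** *Every nonempty compact $T\subseteq\mathcal X$ of diameter at most $s$ satisfies*
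$$\varepsilon+W_\nu(T)\le2L\bar\theta+2s\sqrt L.$$
*Moreover, $\operatorname{diam}\mathcal X\le4p^2\bar\theta$, and consequently $\varepsilon+W_\nu(\mathcal X)\le p^3\bar\theta$.*

*Proof.* Let $\mu=\mu_{\bar\theta,\bar x}$. Its relative entropy is $H=2L-\mathbb E_\mu h(c,\bar x)/\bar\theta$. Since $H\ge0$ and $h>0$, we obtain $H\le2L$ and $\mathbb E_\mu h(c,\bar x)\le2L\bar\theta$.

The point $\bar x$ minimizes $V(\bar\theta,\cdot)$ on the convex set $\mathcal X$. Differentiating (4.1) along the segment from $\bar x$ to $x\in\mathcal X$ gives $\mathbb E_\mu c(x-\bar x)\le0$. Therefore
$$\mathbb E_\mu h(c,x)\le2L\bar\theta\quad\text{for every }x\in\mathcal X.$$
By Theorem 4.1(a), we can couple $c\sim\mu$ and $c'\sim\nu$ with $\mathbb E\|c-c'\|\le2\sqrt L$. Choose $x_1\in T$. The symmetry of $\nu$ gives
$$W_\nu(T)=\mathbb E\max_{x\in T}c'(x_1-x)\le\mathbb E_\mu h(c,x_1)-\varepsilon+2s\sqrt L,$$
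which proves the first assertion.

Let $d=\operatorname{diam}\mathcal X$, and let $x$ be the midpoint of a diameter with unit direction $u$. Then $h(c,x)\ge d|cu|/2$. By Theorem 4.1(f),
$$p^{-2}\le V(\bar\theta,x)\le\int_{\mathbb R}e^{-d|y|/(2\bar\theta)}\,dy=4\bar\theta/d.$$
The last assertion follows because $2L+8p^2\sqrt L\le p^3$ for $p\ge20$. □

Put $r=\bar\theta$ in the Gaussian case and $r=\bar\theta/(2\sqrt L)$ in the uniform case. Let
$$Q=\Lambda L^2\bar\theta^2/r^2.$$
Thus $Q=L^2$ and $Q=32L^3\ln2n$, respectively.

**Lemma 4.3.** *The set $\mathcal X$ can be covered by $e^{O(Q)}$ compact subsets of diameter at most $r$.*

*Proof.* Apply Lemma 4.2 and Theorem 4.1(b),(e) to a compact subset of diameter at most $2^{i+1}r$. It is covered by $N_i$ compact subsets of diameter at most $2^ir$, where
$$\ln N_i=O(4^{-i}Q+\Lambda L).$$
Since $\operatorname{diam}\mathcal X\le8p^2\sqrt L\,r$, only $O(L)$ successive halvings are needed. Hence $\sum_i\ln N_i=O(Q+\Lambda L^2)=O(Q)$. □

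**Lemma 4.4.** *Let $q\ge64Q$ be an integer and let $\theta\ge\bar\theta$. Let $T\subseteq\mathcal X$ be a nonempty compact set of diameter at most $r$ on which $V(\theta,\cdot)\ge16q/p$. Then, with probability at least $1-2e^{-q/4}$, no $x\in T$ satisfies $h(C_j,x)\ge\theta t_j$ for all $j\le p-1$.*

*Proof.* Let $x_1$ minimize $V(\theta,\cdot)$ on $T$, and put $\mu=\mu_{\theta,x_1}$. Call $j\le p-1$ *bad* if
$$\theta t_j>h(C_j,x_1)+2\theta.$$
Since $t_j$ is exponential, this event has probability $e^{-2}V(\theta,x_1)$, and conditionally on it $C_j$ has law $\mu$. The expected number of bad indices is at least $16e^{-2}q(p-1)/p\ge2q$. By the Chernoff bound, there are fewer than $q$ of them with probability at most $e^{-q/4}$.

Now condition on a set of at least $q$ bad indices. The first $q$ bad rows are independent with law $\mu$. Let $\bar c$ be their average, and put $f(c)=\max_{x\in T}c(x-x_1)$. If some $x\in T$ satisfies all the constraints, then $C_j(x-x_1)>2\theta$ for every bad $j$. Hence
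$$f(\bar c)\ge2\theta.\tag{4.3}$$
It remains to show that (4.3) has probability at most $e^{-q/2}$. The function $f$ is sublinear, and $f(\bar c)$ is an $(r/\sqrt q)$-Lipschitz function of the $q$ rows. By Lemma 4.2,
$$W(T)/\sqrt q\le4\sqrt\Lambda\,L\bar\theta/\sqrt q\le\theta/2.\tag{4.4}$$

*Gaussian case.* Since $h$ is convex in $c$, Theorem 4.1(c),(d) apply to $\mu$ and to its $q$-fold product. Let $m$ be the mean of $\mu$. For $x\in T$, the choice of $x_1$, (4.1) and Theorem 4.1(c) give
$$1\le\mathbb E_\mu e^{-c(x-x_1)/\theta}\le\exp\Big(-\frac{m(x-x_1)}{\theta}+\frac12\Big).$$
Thus $f(m)\le\theta/2$, and (4.3) implies $f(\bar c-m)\ge3\theta/2$. On the other hand, Theorem 4.1(c) and (4.4) give $\mathbb Ef(\bar c-m)\le\theta/2$. By Theorem 4.1(d), the probability of (4.3) is at most $e^{-q\theta^2/(2r^2)}\le e^{-q/2}$.

*Uniform case.* Suppose first that the $q$ rows have law $\nu$. Theorem 4.1(e) and (4.4) give $\mathbb Ef(\bar c)\le\theta$. By Theorem 4.1(d), (4.3) then has probability at most $e^{-q\theta^2/(2r^2)}\le p^{-2q}$. Since $d\mu/d\nu\le1/V(\theta,x_1)\le p$, its probability for rows of law $\mu$ is at most $p^{-q}\le e^{-q/2}$. □

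## 5. Main results

The first theorem assumes only a symmetry of the objectives. It covers uniform targets on the simplex with arbitrary fixed positive weights, since exponential densities are nonincreasing.

**Theorem 5.1.** *Fix $\mathcal X$ and $\varepsilon>0$. Suppose that the law of $C$ is invariant under changing the sign of any row. Let $t_1,\dots,t_p$ be independent of each other and of $C$, with nonincreasing densities on $(0,\infty)$. Then*
$$\mathbb P\{|S|\ge k\}\le2^{1-p}\sum_{i=k-1}^{p-1}\binom{p-1}{i},\qquad k=1,\dots,p.\tag{5.1}$$
*In particular, $\mathbb E|S|\le(p+1)/2$ and $\mathbb P\{S=[p]\}\le2^{1-p}$.*

*Proof.* It suffices to fix $C$ and consider the rows $\sigma_jC_j$, where the signs $\sigma_j$ are independent and uniform. The number
$$R_j=h(C_j,x)+h(-C_j,x)$$
is positive and depends neither on $x$ nor on the signs. Put $u_j=t_j/R_j$. Let $J$ be the almost surely unique index maximizing $u_j$, and let $M=u_J$.

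Condition on $J$, $M$ and $\sigma_J$, and let $I=[p]\setminus\{J\}$. The variables $u_j$, $j\in I$, are now independent with nonincreasing densities on $(0,M)$. Their distribution functions $F_j$ are concave on $[0,M]$, so their quantile functions satisfy $F_j^{-1}(v)\le Mv$.

We couple the targets used for the two signs of each objective. Take independent uniform variables $U_j$ on $(0,1)$, independent of the signs, and set
$$t_j^+=R_jF_j^{-1}(U_j),\qquad t_j^-=R_jF_j^{-1}(1-U_j).$$
Then $(\sigma_j,t_j^{\sigma_j})_{j\in I}$ has the conditional law of $(\sigma_j,t_j)_{j\in I}$, and
$$t_j^++t_j^-\le MR_j.\tag{5.2}$$

Condition also on the $U_j$, and define
$$K=\{(\theta,x)\mid x\in\mathcal X,\ 0\le\theta t_J\le h(\sigma_JC_J,x)\},\qquad a_j^\pm(\theta,x)=h(\pm C_j,x)-\theta t_j^\pm.$$
On $K$ we have $\theta t_J<R_J$, that is, $\theta M<1$. Hence (5.2) gives
$$a_j^++a_j^-\ge R_j(1-\theta M)>0\quad\text{on }K.$$
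All the functions $a_j^\pm$ are positive when $\theta=0$, so Lemma 3.3 applies.

The point $z^\sigma$ is optimal for the corresponding program (2.2), because $\theta$ is its first coordinate. Every binding constraint is tight there, so $S\subseteq\{J\}\cup\pi(\sigma)$. Since $\pi$ is a bijection, $\pi(\sigma)$ is a uniformly random subset of $I$. This proves (5.1) conditionally, and therefore unconditionally. □

**Corollary 5.2.** *Fix any problem (2.1) and positive weights. Consider the $2^p$ problems obtained by choosing to maximize or minimize each objective, each shifted as in Section 2. For each, take the fraction of the target simplex on which the hypothesis of [5, Theorem 5.8] holds. These $2^p$ fractions sum to at most $2$.*

*Moreover, let $C$ be as in Theorem 5.1, and take $N$ targets, each uniform on the simplex and independent of $C$. If the hypothesis holds for at least one of them with probability at least $1/2$, then $N\ge2^{p-2}$.*

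*Proof.* Combine Lemma 3.2(b) with $\mathbb P\{S=[p]\}\le2^{1-p}$. The second assertion follows from the union bound. □

The generator in [5, Section 6.1] draws $C$ symmetrically and independently of $\mathcal X$. For its ten-objective problems, shifted as above, Theorem 5.8 of [5] therefore covers on average at most one uniform target in $512$.

For Gaussian or uniform coefficients, the expected number of binding objectives can be bounded much more strongly as $p$ grows.

**Theorem 5.3.** *There is an absolute constant $\kappa$ with the following property. Fix any $\mathcal X$ and $\varepsilon>0$. Let the weights be equal, and let $t$ be uniform on the simplex and independent of $C$.*

(a) *If the entries of $C$ are independent standard Gaussian variables, then $\mathbb E|S|\le\kappa\ln^2p$.*

(b) *If they are independent and uniform on $(-1,1)$, then $\mathbb E|S|\le\kappa\ln^3p\,\ln2n$.*

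*Proof.* Since $|S|\le p$, we may assume $p\ge20$ and use the notation of Section 4. We must show that $\mathbb E|S|=O(Q)$. Let $q=\lceil\kappa_0Q\rceil$, where $\kappa_0\ge64$ is a large absolute constant, and put $v=48q/p$. If $v>1/e$, then $p=O(Q)$ and we are done. Assume that $v\le1/e$.

Let $\mathcal F$ be the compact convex set of pairs $(\theta,x)$ with $\theta\ge0$ and $x\in\mathcal X$ that satisfy the first $p-1$ constraints of (2.2). Write $(\theta',x')=z(\mathcal F)$, and note that $\theta'>0$. If this point satisfies the last constraint strictly, then it is optimal for (2.2) and $p\notin S$. By exchangeability and independence,
$$\mathbb E|S|=p\,\mathbb P\{p\in S\}\le p\,\mathbb EV(\theta',x').\tag{5.3}$$

By the union bound, $(\bar\theta,\bar x)\in\mathcal F$ with probability at least $1-1/p$. Let $\mathcal B$ be the event that this holds and $V(\theta',x')>v$. On $\mathcal B$, the segment from $(\bar\theta,\bar x)$ to $(\theta',x')$ contains a point $(\theta,x)\in\mathcal F$ with
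$$\theta\ge\bar\theta,\qquad V(\theta,x)=v.$$
Since $v\le1/e$, inequality (4.2) and Lemma 4.2 give $\theta\le p^3\bar\theta$.

Round $\theta$ down to a number $\tilde\theta=\bar\theta(1+1/L)^i$ with integer $i\ge0$. There are $O(L^2)$ possible values, and $(\tilde\theta,x)\in\mathcal F$. Jensen's inequality and $v\ge1/p$ yield
$$V(\tilde\theta,x)\ge v^{\theta/\tilde\theta}\ge v^{1+1/L}\ge v/e\ge16q/p.$$

For each possible $\tilde\theta$, intersect the sets of Lemma 4.3 with $\{x\mid V(\tilde\theta,x)\ge16q/p\}$. The resulting sets are compact and do not depend on $C$ or $t$. On $\mathcal B$, one of them contains a point satisfying the first $p-1$ constraints at its level $\tilde\theta$. By Lemma 4.4,
$$\mathbb P(\mathcal B)\le O(L^2)\,e^{O(Q)}\,e^{-q/4}\le1/p,$$
provided that $\kappa_0$ is large enough. Thus $\mathbb EV(\theta',x')\le v+2/p$, and (5.3) gives $\mathbb E|S|\le48q+2$. □

**Remark 5.4.** These theorems do not say that the limit is inefficient. If $\mathcal X^*$ is a single point, that point is efficient [5, Corollary 5.12]. They say that an efficient outcome in the requested proportions rarely exists, and that the attained level is determined by the objectives in $S$ alone.

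## 6. Examples and sharpness of the bounds

**Example 6.1.** This example shows that all the inequalities (5.1) are sharp simultaneously. Let $\mathcal X=[0,M]^{p-1}$, and take the objectives
$$\sigma_jMx_j\quad(j<p),\qquad\sigma_p(x_1+\dots+x_{p-1}),$$
with independent uniform signs. Put $D=\{j<p\mid\sigma_j\ne\sigma_p\}$. Let $u_j$ be the distance from $x_j$ to the endpoint of $[0,M]$ preferred by objective $p$. The shifted objectives are
$$\varepsilon+Mu_j\ \ (j\in D),\qquad\varepsilon+M(M-u_j)\ \ (j<p,\ j\notin D),\qquad\varepsilon+(p-1)M-\sum_ju_j.$$

Fix $t$ and let $M\to\infty$. The last constraint limits $\theta$ to a constant multiple of $M$. The least vector $u\geqq0$ satisfying the constraints in $D$ has $u_j=(\theta t_j-\varepsilon)_+/M$ on $D$ and $u_j=0$ elsewhere. For large $M$, it lies in the box and satisfies the other constraints $j<p$ strictly. Hence $\theta^*$ solves
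$$\theta t_p+\frac1M\sum_{j\in D}(\theta t_j-\varepsilon)_+=\varepsilon+(p-1)M,$$
and the corresponding $u$ is the only optimal point. Since $\theta^*\to\infty$, eventually $S=D\cup\{p\}$. The law of $|S|$ therefore converges to that of $1+\mathrm{Bin}(p-1,1/2)$.

The next two examples share a construction. Let $\mathcal X$ be the product of $N$ copies of $\{x\in\mathbb R^M\mid\|x\|_1\le1\}$. Let $C$ and the exponential vector $t$ be distributed as in Section 4, now for any $p\ge2$. Let $Z_M\subset\mathbb R^p$ be the convex body with support function
$$H_M(\lambda)=\mathbb E\max_{i\le M}|\lambda^T\xi_i|,$$
where the $\xi_i$ are independent copies of a column of $C$. This body is invariant under permutations and sign changes of the coordinates. Put
$$a_M=H_M(e_1),\qquad\tau_M=\max_{y\in Z_M}\min_j\frac{y_j+a_M}{t_j}.$$

**Lemma 6.2.** *For fixed $p$ and $M$,*
$$\liminf_{N\to\infty}\mathbb E|S|\ge\mathbb E\,|\{j\mid\tau_Mt_j>a_M\}|.$$

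*Proof.* Take the matrices $C$ from one infinite sequence of columns. By the strong law of large numbers, the support function of $C\mathcal X/N$ almost surely converges to $H_M$ on a countable dense set. By convexity, $C\mathcal X/N\to Z_M$ in the Hausdorff metric. Hence $\theta^*/N\to\tau_M$, and the analogous convergence holds when one constraint is deleted.

For $\lambda\ne0$, the maximum in $H_M(\lambda)$ is almost surely attained by a unique signed column. By dominated convergence, $H_M$ is differentiable at $\lambda$. Thus $Z_M$ is strictly convex.

By sign symmetry, the point with coordinates $(\tau_Mt_i-a_M)_+$ lies in $Z_M$. Suppose that its $j$th coordinate is positive. Setting that coordinate to zero gives the midpoint of two distinct points of $Z_M$, which is an interior point. So deleting constraint $j$ raises the limiting value, and hence raises $\theta^*$ for all large $N$. By Lemma 3.2(a), $j\in S$ for those $N$. Fatou's lemma completes the proof. □

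**Example 6.3.** This example shows that the order in Theorem 5.3(a) is optimal. Take Gaussian entries and $M=1$, so that $\mathcal X=[-1,1]^N$. Then $Z_1$ is a ball of radius $a_1$, and $\rho=a_1/\tau_1$ is the positive root of
$$\sum_j(t_j-\rho)_+^2=\rho^2.$$
Lemma 6.2 counts the indices with $t_j>\rho$.

Fix $0<\beta<1/2$ and define $s$ by $pe^{-s}=\beta\ln^2p$, so that $s\sim\ln p$. By Chebyshev's inequality, as $p\to\infty$ we have, in probability,
$$|\{j\mid t_j>s\}|\sim\beta\ln^2p,\qquad\sum_j(t_j-s)_+^2\sim2\beta\ln^2p.$$
Hence $\rho<s$ with probability tending to one. Cubes of sufficiently large dimension therefore give
$$\mathbb E|S|\ge\big(\tfrac12-o(1)\big)\ln^2p.$$

**Example 6.4.** This example shows that the dependence on $n$ in Theorem 5.3(b) cannot be dropped. Take uniform entries and let $M\to\infty$. Then $Z_M\to[-1,1]^p$, so $a_M\to1$ and $\tau_M\to2/\max_it_i$. By Fatou's lemma, the bound in Lemma 6.2 has lower limit at least
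$$\mathbb E\,\big|\{j\mid t_j>\tfrac12\max_it_i\}\big|=p\,\mathbb E\exp\big(-\tfrac12\max_{i<p}t_i\big)\ge\sqrt{p/e}.$$
The last step uses Jensen's inequality and $\mathbb E\max_{i<p}t_i\le1+\ln p$. Thus, for every $p\ge2$, some polytope has $\mathbb E|S|\ge\frac12\sqrt p$.

**Example 6.5.** The bound $2^{1-p}$ needs each of its three ingredients.

*Random signs.* Let $C$ be the identity matrix and $\mathcal X=\{x\geqq0\mid\sum_jx_j\le1\}$. A target with $\sum_jt_j=1$ has $S=[p]$ whenever $\min_jt_j\ge\varepsilon/(1+p\varepsilon)$. The fraction of such targets tends to one as $\varepsilon\to0$.

*Scattered targets.* In Example 6.3, the fixed target $t=(1,\dots,1)^T$ gives $\rho<1$. By the proof of Lemma 6.2, all objectives are binding with probability tending to one as $N\to\infty$.

*The origin.* In Example 6.3, measure the objectives from their values at the ball center $x^1=0$ instead. For every $t>0$, the max-min value divided by $N$ tends to $a_1/\|t\|$, and deleting any constraint raises this limit. The proof of Lemma 3.2 applies unchanged. So, for fixed $p$, a uniform target ray contains an efficient outcome with probability tending to one as $N\to\infty$. With the origin of [5], the same problems have probability at most $2^{1-p}$.

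## 7. Conclusion

We have measured how far the efficiency guarantee of the ball center algorithm reaches under the shifted origin and the scattered targets proposed with it. For objectives with random signs, it covers on average at most a fraction $2^{1-p}$ of the targets, and this constant is best possible. For Gaussian objectives and equal weights, the supremum over all polytopes of the expected number of binding objectives is $\Theta(\ln^2p)$. Example 6.5 shows that the choice of origin, although it leaves the efficient set unchanged, can alter the fraction of targets covered by an exponential factor.

Two questions remain open. We do not know whether the constant $1/2$ in Example 6.3 is asymptotically optimal. Nor do we know whether uniform coefficients admit a dimension-free bound of order $\sqrt p$, up to logarithmic factors.
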